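# Efficient Nearly-Fair Division with Matroid Constraints: An Exponential Lower Bound for Two Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of $m$ indivisible items between two agents with additive utilities, when every item must be allocated and both bundles must be independent in a given matroid. For capacity constraints, Shoshan, Hazon and Segal-Halevi find in polynomial time an allocation that is Pareto-optimal (PO) and envy-free up to one good and one chore (EF[1,1]). They ask about more general matroids.

Our main result is that no such algorithm exists for matroids given by an oracle. Finding an allocation that is PO and envy-free up to $k$ goods requires $2^{\Omega(m/k)}$ rank queries. This holds for randomized algorithms, strongly base-orderable matroids, and utilities in $\{0,1,m\}$.

The difficulty is purely computational: we prove that a PO and EF[1,1] allocation exists for two agents under every base-orderable matroid. For goods only or chores only, a PO allocation that is envy-free up to one item also exists under every matroid representable in characteristic zero.

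## 1 Introduction

When indivisible items are divided among agents, it is often the case that not every bundle is allowed. The best-understood restriction is a *capacity constraint*: the items come in categories, and an agent may take only a limited number from each. Many natural restrictions are not of this form. For example, consider two technicians who share a list of jobs. Each job can be done only in certain time slots, and a technician can do one job per slot. A bundle is allowed if its jobs can be assigned to distinct slots. The allowed bundles then form a *matroid*, but usually cannot be described by disjoint categories.

We would like the division to be both efficient and fair. For efficiency we require *Pareto optimality* (PO). For fairness we require *envy-freeness up to one item* (EF1), or its relaxation EF$k$, in which an envious agent may disregard $k$ goods. When goods and chores are mixed, we use EF[1,1], in which she may disregard one good and one chore of the same category.

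Shoshan, Hazon and Segal-Halevi [18] proved that two agents with capacity constraints always have a PO and EF[1,1] allocation, and that it can be found in time $O(m^4)$. They proposed extending this to matroid constraints, and expected several of their lemmas to carry over [18, Section 5.2]. We show that the existence guarantee extends to broad classes of matroids, while the algorithm does not. All our results concern two agents with additive utilities and a common matroid, and allocations of all the items.

- **A lower bound (Theorem 4.5).** Finding a PO and EF$k$ allocation of goods requires $2^{\Omega(m/k)}$ oracle queries, even with randomization and even for strongly base-orderable matroids. For every fixed $k$, exhaustive search is thus optimal up to the constant in the exponent. No polynomial-time algorithm can guarantee $k=o(m/\log m)$, whereas $k=m$ is no requirement at all. If the matroid is given by a Boolean circuit, the problem is NP-hard for $k=\lfloor m^{1-\varepsilon}\rfloor$ (Theorem 4.6).
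- **Existence (Theorem 5.4).** A PO and EF[1,1] allocation exists under every base-orderable matroid, for arbitrary goods and chores. This covers our hard instances and the scheduling example. If each agent regards each category as all goods or all chores, a PO and EF1 allocation also exists under every matroid representable in characteristic zero, for example every graphic matroid.
- **The limit of weighted sums (Appendix A).** The algorithm of [18] searches among allocations that maximize a weighted sum of utilities. For matroids whose items form two disjoint bases, we determine exactly how fair such allocations can be guaranteed to be. Under a graphic matroid, all of them may fail EF$(m/4-1)$.

For goods, each of the two requirements can be met separately in polynomial time. A PO allocation is obtained by weighted matroid intersection [8], and an EF1 allocation by cut-and-choose [2, 7]. So the lower bound concerns only their combination, in a setting where the combination is always possible.

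The lower bound rests on the following ideas. The agents agree about the valuable items, and disagree only about some cheap items, which we call *pins*. If each agent receives the pins she likes, the matroid forces the valuable items to move in large blocks. Fairness then requires each agent to get half of the blocks. We forbid all the even splits of the blocks, except for a single hidden one. Many fair allocations remain, but any that misplaces a pin is Pareto-dominated by one that uses the hidden split. Hence the algorithm must find that split, and each query tests at most one candidate.

## 2 Related Work

### 2.1 Fairness under Matroid Constraints

Biswas and Barman [3] proved that EF1 allocations of goods exist under capacity constraints. Dror, Feldman and Segal-Halevi [7] obtained EF1 for two agents with a common base-orderable matroid. Oki and Schwarcz [15] obtained it for two agents and matroids representable in characteristic zero. Building on an exchange theorem of Akrami et al. [1], Bérczi et al. [2] find an EF1 allocation in polynomial time for identical additive utilities and any matroid. Cut-and-choose extends this to two agents with different utilities. These results do not provide Pareto optimality for agents with different utilities.

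### 2.2 Efficiency and Fairness

Igarashi and Meunier [11] extended the method of [18] to $n$ agents with capacity constraints. They find a PO allocation in which any agent can be made non-envious by reallocating at most $n(n-1)$ items. Kawase and Mahara [13] obtain balanced PO and EF1 allocations for two agent types. Cookson, Ebadian and Shah [5] showed that under a base-orderable matroid, maximizing the Nash welfare over complete allocations gives PO and a multiplicative $1/2$-approximation of EF1. For two agents, Theorem 5.4 removes this factor.

Mackenzie and Suzuki [14] showed that PO and EF1 are incompatible for two submodular agents. They also showed that weighted sums can fail to give EF1 when the agents have weighted rank valuations of different matroids. In Appendix A the utilities are additive, the matroid is common, and the violation is linear in $m$.

### 2.3 Oracle Lower Bounds

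Hiding a set in a paving matroid is a classical technique [12]. Hörsch et al. [10] used it to show that exact matroid intersection is intractable, and Doron-Arad, Kulik and Shachnai [6] used it for the intersection of three matroids. We use the same device. The new difficulty is that our problem always has a solution and tolerates an error of $k$ items. Moreover, both agents are subject to the same matroid, and this matroid should be base-orderable. We know of no earlier super-polynomial query lower bound for PO and EF1 with additive utilities and a matroid constraint.

Table 1 summarizes the closest results.

**Table 1.** Two agents with additive utilities and a common constraint.

| paper | constraint | items | fairness | PO | result |
|---|---|---|---|---|---|
| [18] | capacities | mixed | EF[1,1] | yes | polynomial time |
| [2] | any matroid | goods | EF1 | no | polynomial time |
| [5] | base-orderable | goods | ½-EF1 | yes | existence |
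| here | base-orderable | mixed | EF[1,1] | yes | existence |
| here | characteristic zero | same-sign | EF1 | yes | existence |
| here | strongly base-orderable | goods | EF$k$ | yes | $2^{\Omega(m/k)}$ queries needed |

## 3 Notations

An instance consists of:

- A set $M$ of $m$ items, and two agents with additive utilities $u_1,u_2:M\to\mathbb R$.
- A matroid $\mathcal M$ on $M$.
- A partition of $M$ into *categories*, such that $\mathcal M$ is the direct sum of its restrictions $\mathcal M|C$ to the categories $C$. A single category is always allowed.

Capacity constraints are the case in which every $\mathcal M|C$ is uniform. An instance is *same-sign* if each agent's utilities on each category are all non-negative or all non-positive.

An *allocation* is a partition $A=(A_1,A_2)$ of $M$. It is *feasible* if both bundles are independent. We assume that a feasible allocation exists. If $A$ is feasible, so is its *mirror* $(A_2,A_1)$. The *envy* of agent $i$ is $u_i(A_{3-i})-u_i(A_i)$. She is *envious* if it is positive, that is, if $u_i(A_i)<u_i(M)/2$.

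**Definition 3.1.** A feasible allocation is *PO* if no feasible allocation is weakly better for both agents and strictly better for one. It is *$w$-maximal* if it maximizes $w_1u_1(A_1)+w_2u_2(A_2)$ among feasible allocations, for some $w_1,w_2>0$.

**Definition 3.2 (following [18]).** An allocation is *EF[1,1]* if for each agent $i$ there are a category $C$ and sets $T\subseteq A_i\cap C$ and $G\subseteq A_{3-i}\cap C$, each of size at most one, such that
$$u_i(A_i\setminus T)\ge u_i(A_{3-i}\setminus G).$$
It is *EF1* if, for each agent, one of $T,G$ can be taken empty. An allocation of goods is *EF$k$* if for each $i$ we have $u_i(A_i)\ge u_i(A_{3-i}\setminus G)$ for some $G$ with $|G|\le k$.

In a same-sign instance EF[1,1] implies EF1, since we can drop $T$ in a category of goods and drop $G$ in a category of chores [18, Lemma 3.3].

**Definition 3.3.** A matroid is *strongly base-orderable* if for all bases $S,S'$ there is a bijection $\sigma:S\to S'$ such that $(S\setminus X)\cup\sigma(X)$ and $(S'\setminus\sigma(X))\cup X$ are bases for every $X\subseteq S$. It is *base-orderable* if this is required only for $|X|=1$.

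Such a bijection necessarily fixes every element of $S\cap S'$.

Finally, we recall how matroids are induced. Suppose that each item *fits* some set of *slots*, and that the slots carry a matroid $\mathcal S$. Let $\Gamma(J)$ be the set of slots that are fitted by some item of $J$. Call a set of items independent if its items can be assigned to distinct slots that they fit, so that the set of used slots is independent in $\mathcal S$.

**Fact 3.4.**

(a) These sets form a matroid. Its rank function is
$$r(X)=\min_{J\subseteq X}\big(|X\setminus J|+r_{\mathcal S}(\Gamma(J))\big)$$
(Rado and Perfect; see [16, Section 11.2]).

(b) If $\mathcal S$ is strongly base-orderable, so is the induced matroid (Brualdi [4]).

## 4 Finding a PO and EF$k$ Division Is Hard

In this section, an algorithm is given the utilities explicitly and may query the rank of any set of items. Rank queries are at least as informative as independence queries.

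Fix $k\ge1$ and $m\ge 9k$. Let $\ell$ be the largest even integer with $(4\ell+1)k\le m$. Then $\ell\ge2$ and $\ell>m/(4k)-9/4$.

Call $x\in\{0,1\}^\ell$ *balanced* if its number of ones, $|x|$, equals $\ell/2$. For every set $\mathcal H$ of balanced vectors we construct a matroid $\mathcal M_{\mathcal H}$. The utilities will not depend on $\mathcal H$.

### 4.1 Constructing the Instance

**Slots.** There are $\ell$ *chains*. Chain $i$ has slots $(i,0),(i,1),\dots,(i,2k)$, and slot $(i,j)$ is *odd* or *even* according to $j$.

The slots $(i,0)$ and $(i,2k)$ are *terminals*, and the others are *inner*. We color $(i,0)$ red and $(i,2k)$ blue, and call them *mates*. For $x\in\{0,1\}^\ell$, let $Z(x)$ be the set of $\ell$ terminals that contains $(i,0)$ when $x_i=1$, and $(i,2k)$ when $x_i=0$.

The set $Z(x)$ is *forbidden* if $x$ is balanced and $x\notin\mathcal H$. A set of slots is independent in $\mathcal S_{\mathcal H}$ if it contains at most $\ell$ terminals, and its set of terminals is not forbidden.

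**Items.** There are four kinds of items.

- *Links* $e_{i,j}$, for $i\le\ell$ and $1\le j\le 2k$. The link $e_{i,j}$ fits the slots $(i,j-1)$ and $(i,j)$.
- *Pins* $p_{i,j}$, for $i\le \ell$ and $0\le j\le 2k-1$. For $j\ge1$, the pin $p_{i,j}$ fits only $(i,j)$. The pin $p_{i,0}$ fits every terminal of every chain.
- $k-1$ *spare* items.
- *Dummy* items, which bring the total to $m$.

Each spare or dummy item fits only an additional private slot, which is unrestricted in $\mathcal S_{\mathcal H}$. Let $\mathcal M_{\mathcal H}$ be the matroid induced on the items.

**Utilities.** The spare items and the links $e_{i,j}$ with odd $j$ are *heavy*, and are worth $m$ to both agents. A pin $p_{i,j}$ *belongs* to agent 1 if $j$ is odd, and to agent 2 if $j$ is even. It is worth $1$ to the agent to whom it belongs. All other utilities are $0$.

**Lemma 4.1.** $\mathcal M_{\mathcal H}$ is a strongly base-orderable matroid.

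The proof is in Appendix B.

### 4.2 The Properties of a Fair and Efficient Allocation

Call an allocation *sorted* if each agent holds all the pins that belong to her. Say that it has *pattern* $x$ if, in every chain $i$, agent 1 holds exactly the odd-numbered links when $x_i=1$, and exactly the even-numbered links when $x_i=0$.

**Lemma 4.2.** A sorted allocation is feasible if and only if it has a pattern $x$ such that $Z(x)$ is not forbidden.

*Proof.* Consider a feasible sorted allocation, and an assignment of each bundle to slots.

The pins of agent 1 occupy all the odd slots. Her links must therefore use the $(k-1)\ell$ even inner slots and at most $\ell$ terminals. The pins of agent 2 occupy all the even inner slots and $\ell$ terminals. Her links must therefore use the $k\ell$ odd slots. So each agent holds at most $k\ell$ links. There are $2k\ell$ links, so both bounds are attained.

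Every link fits exactly one odd slot and one even slot. An inner slot $(i,j)$ is fitted by exactly two links, $e_{i,j}$ and $e_{i,j+1}$. If $j$ is odd, agent 2 holds exactly one of them: at least one because she fills this slot, and at most one because both would need it. If $j$ is even, the same holds for agent 1.

Hence the owners alternate along each chain, and the allocation has a pattern $x$. The terminals used by agent 1 form $Z(x)$, so this set is not forbidden.

Conversely, suppose that a sorted allocation has such a pattern. Agent 1 assigns each of her links to its even slot, and uses the terminals $Z(x)$. Agent 2 assigns each of her links to its odd slot. She assigns the pins $p_{i,0}$ to the red terminals, which do not form a forbidden set. Every other item goes to its only slot. ∎

**Lemma 4.3.** Suppose that $\mathcal H\neq\emptyset$. Then every PO and EF$k$ allocation is sorted, and its pattern is in $\mathcal H$.

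*Proof.* For an allocation $A$, let $h(A)$ be the number of heavy items in $A_1$ minus the number in $A_2$.

Let $A$ be PO and EF$k$. The envy of each agent is at most $km$, and all the pins together are worth $k\ell<m$ to her. Hence $|h(A)|\le k$. The number of heavy items is $k\ell+k-1$, and $\ell$ is even, so $h(A)\equiv k-1\pmod 2$. Therefore
$$h(A)\in\{-(k-1),\,-(k-3),\,\dots,\,k-1\}.\tag{1}$$

Now consider a sorted allocation $A'$ with pattern $x$, in which agent 1 holds $s$ of the spare items. Then
$$h(A')=k(2|x|-\ell)+2s-(k-1),\qquad 0\le s\le k-1.\tag{2}$$

Take $x\in\mathcal H$. The first term in (2) vanishes, so by (1) we can choose $s$ with $h(A')=h(A)$. By Lemma 4.2, $A'$ is feasible. Each agent has the same number of heavy items in $A'$ as in $A$, and in $A'$ she has all her pins. If $A$ were not sorted, $A'$ would be a Pareto improvement. So $A$ is sorted.

By Lemma 4.2, $A$ has a pattern $y$ with $Z(y)$ not forbidden. If $y$ were not balanced, (2) would give $|h(A)|\ge 2k-(k-1)>k$. So $y$ is balanced, and hence $y\in\mathcal H$. ∎

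### 4.3 The Lower Bound

**Lemma 4.4.** For every $X\subseteq M$, there is at most one balanced $x$ for which $X$ has different ranks in $\mathcal M_{\{x\}}$ and $\mathcal M_\emptyset$.

*Proof.* For a set $Y$ of slots with $t$ terminals, the rank of $Y$ in $\mathcal S_{\mathcal H}$ is $|Y|-t+\min(t,\ell)$, reduced by one if the terminals of $Y$ form a forbidden set. So the rank of $Y$ in $\mathcal S_{\{x\}}$ is at least its rank in $\mathcal S_\emptyset$. The two are equal unless the terminals of $Y$ are exactly $Z(x)$.

Write $r_x$ and $r_\emptyset$ for the rank functions of $\mathcal M_{\{x\}}$ and $\mathcal M_\emptyset$. By Fact 3.4(a), $r_x(X)\ge r_\emptyset(X)$.

Fix a set $J$ that attains the minimum in Fact 3.4(a) for $r_\emptyset(X)$. Unless the terminals of $\Gamma(J)$ are exactly $Z(x)$, the same $J$ shows that $r_x(X)\le r_\emptyset(X)$. This exception occurs for at most one $x$. ∎

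**Theorem 4.5.** Let $k\ge 1$, $m\ge 9k$, and let $\ell$ be as above. Consider a randomized algorithm for two agents, $m$ goods with utilities in $\{0,1,m\}$, and a strongly base-orderable matroid. Suppose that on every such instance it makes at most $q$ rank queries, and returns a PO and EF$k$ allocation with probability at least $1/2$. Then
$$q\ \ge\ \frac12\binom{\ell}{\ell/2}-1 .$$
In particular, $q\ge 2^{\,m/(4k)-O(\log(m/k))}$ as $m/k\to\infty$.

*Proof.* Fix the random choices of the algorithm. Run it with the oracle of $\mathcal M_\emptyset$, for at most $q$ queries.

Mark a balanced vector $x$ if one of these queries has a different answer in $\mathcal M_{\{x\}}$, or if the output has pattern $x$. By Lemma 4.4, at most $q+1$ vectors are marked.

If $x$ is unmarked, the run on $\mathcal M_{\{x\}}$ is identical, and does not produce an allocation with pattern $x$. By Lemma 4.3, this run fails.

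So for a uniformly random balanced $x$, the success probability on $\mathcal M_{\{x\}}$ is at most $(q+1)/\binom{\ell}{\ell/2}$. Averaging over the random choices preserves this bound. By Lemma 4.1 all these instances are admissible, so the bound is at least $1/2$. The last claim follows from $\binom{\ell}{\ell/2}\ge 2^\ell/(\ell+1)$. ∎

With $2^m$ queries one learns the whole matroid, and by Theorem 5.4 a solution exists. So for every fixed $k$, the query complexity for goods and strongly base-orderable matroids is $2^{\Theta(m)}$.

The proof used fairness only to bound each agent's envy by $k$ times the largest item utility. The lower bound therefore holds for this weaker requirement too.

The same construction gives hardness without an oracle.

**Theorem 4.6.** Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm finds a PO and EF$\lfloor m^{1-\varepsilon}\rfloor$ allocation for two agents with utilities in $\{0,1,m\}$, given a Boolean circuit that tests independence in a strongly base-orderable matroid.

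*Proof.* Let $\varphi$ be a CNF formula with $n$ variables. Set
$$\ell=2n,\qquad k=(4\ell+1)^{\lceil1/\varepsilon\rceil},\qquad m=(4\ell+1)k.$$
Then $m$ is polynomial in $n$, and $m^{1-\varepsilon}\le k$.

Let $\mathcal H$ consist of the balanced vectors whose first $n$ coordinates satisfy $\varphi$. Every assignment extends to a balanced vector, by appending its complement. So $\mathcal H\ne\emptyset$ exactly when $\varphi$ is satisfiable.

Independence in $\mathcal S_{\mathcal H}$ is tested by evaluating $\varphi$ at most once. Independence in $\mathcal M_{\mathcal H}$ is then a matroid intersection problem on the fitting item–slot pairs [8]. Hence a circuit for it can be built in polynomial time.

Run the algorithm, and check whether its output has a pattern whose first $n$ coordinates satisfy $\varphi$. By Lemma 4.3, this happens if and only if $\varphi$ is satisfiable. ∎

## 5 A PO and EF[1,1] Division Exists

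We first choose a PO allocation, by a variant of cut-and-choose with a most balanced cut (compare [17]). We then show that it is fair.

### 5.1 Choosing the Allocation

**Lemma 5.1.** Under any matroid, at least one of the following holds.

(a) There is a PO allocation in which no agent is envious.

(b) There is a PO allocation $A$ in which agent 2 is not envious, agent 1 has envy $d>0$, and no feasible allocation $A'$ satisfies $0<u_1(A_1')-u_1(A_1)<d$.

*Proof.* Suppose that some feasible allocation has no envious agent. It is weakly dominated by a PO allocation, in which each agent $i$ still gets at least $u_i(M)/2$. So (a) holds.

Otherwise, in every feasible allocation both agents strictly prefer the same bundle, since if not, the allocation or its mirror would have no envious agent. Among the feasible allocations in which both prefer the second bundle, choose $A$ to maximize $u_1(A_1)$, and subject to that, $u_2(A_2)$.

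In any Pareto improvement of $A$, agent 2 gets more than $u_2(M)/2$. Hence both agents still prefer the second bundle, which contradicts the choice of $A$. So $A$ is PO.

Let $d$ be the envy of agent 1 in $A$. By the choice of $A$ and by mirroring, $|u_1(A_2')-u_1(A_1')|\ge d$ for every feasible $A'$. If $A'$ increases her utility by $\Delta$, this reads $|d-2\Delta|\ge d$. This rules out $0<\Delta<d$. ∎

### 5.2 Finding a Small Improvement

In the next two lemmas, $X$ and $Y$ are independent sets that partition a category $C$, and $u$ is an additive function with $u(X)<u(Y)$.

**Lemma 5.2.** Suppose that $\mathcal M|C$ is base-orderable. Then there are $T\subseteq X$ and $G\subseteq Y$, each of size at most one, such that $u(G)>u(T)$, and exchanging $T$ and $G$ keeps both sets independent.

*Proof.* Extend $X$ and $Y$ to bases $\hat X$ and $\hat Y$ of $\mathcal M|C$, and let $\sigma:\hat X\to\hat Y$ be as in Definition 3.3.

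An item of $\hat X\cap\hat Y$ can be moved on its own to the other set. The remaining items form pairs $\{o,\sigma(o)\}$, with $o\in\hat X\setminus\hat Y\subseteq X$ and $\sigma(o)\in\hat Y\setminus\hat X\subseteq Y$. Each such pair can be exchanged.

Every item takes part in exactly one of these operations. So their gains $u(G)-u(T)$ sum to $u(Y)-u(X)>0$, and one of the gains is positive. ∎

For representable matroids we allow the exchange of many items, but we bound the total gain. The proof uses the Laplace expansion, a classical tool for basis exchange. Determinantal identities also underlie the characteristic-zero results of Oki and Schwarcz [15].

**Lemma 5.3.** Suppose that $\mathcal M|C$ is representable over a field $K$ of characteristic zero, and that $u\ge0$ on $C$. Let $\beta=\max_{o\in Y}u(o)$. Then $C$ has a partition into independent sets $X',Y'$ with
$$0<u(X')-u(X)\le\beta.$$

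*Proof.* Represent the items by vectors $v_o$ that span $K^r$. Add dummy vectors of utility $0$ to $X$ and to $Y$ until both are bases, and let $E=X\cup Y$. This changes neither $u(X)$, $u(Y)$ nor $\beta$. It suffices to prove the claim for $E$, since the dummies can be deleted afterwards.

Call $W\subseteq E$ *good* if both $W$ and $E\setminus W$ are bases. Suppose for contradiction that no good $W$ satisfies $u(X)<u(W)\le u(X)+\beta$.

*Step 1: a translation-invariant polynomial.* Let $F(z)$ be the determinant of the $2r\times2r$ matrix whose column $o\in E$ consists of $z_ov_o$ on top of $v_o$. By the Laplace expansion,
$$F(z)=\sum_{|W|=r}f(W)\prod_{o\in W}z_o,$$
where $f(W)\ne0$ exactly when $W$ is good. Adding $t$ times the lower block of rows to the upper block shows that $F(z+t\mathbf 1)=F(z)$. Hence $DF=0$, where $D=\sum_{o\in E}\partial/\partial z_o$.

*Step 2: fixing the large items.* Let $L=\{o\in X:u(o)>\beta\}$. Every item outside $L$ has utility in $[0,\beta]$. Differentiating $F$ once by each variable of $L$ gives
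$$F_L(z)=\sum_{W\supseteq L}f(W)\prod_{o\in W\setminus L}z_o .$$
Partial derivatives commute, so $DF_L=0$.

*Step 3: splitting at the gap.* Write $F_L=P+Q$, where $P$ collects the terms with $u(W)\le u(X)$. By our assumption, all the terms of $Q$ have $u(W)>u(X)+\beta$.

A monomial that occurs in both $DP$ and $DQ$ would come from a set $W$ of $P$ and a set $W'$ of $Q$ that differ by one exchange outside $L$. Then $u(W')-u(W)\le\beta$, which is impossible. Since $DP+DQ=0$, it follows that $DP=0$.

Thus $P(z+t\mathbf 1)$ has zero derivative with respect to $t$. The characteristic is zero, so $P(z+t\mathbf 1)=P(z)$.

*Step 4: the contradiction.* The polynomial $P$ is multilinear and homogeneous of degree $|X\setminus L|$, and its variables are indexed by $(X\setminus L)\cup Y$. Set the variables of $X\setminus L$ to $1$ and those of $Y$ to $0$. The value of $P$ is $f(X)\neq0$.

By translation invariance, $P$ is also nonzero when the variables of $X\setminus L$ are $0$ and those of $Y$ are $-1$. So $P$ has a term whose set $W$ satisfies $L\subseteq W\subseteq L\cup Y$. Since $|W|=|Y|$, we have $|Y\setminus W|=|L|$, and therefore
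$$u(W)-u(Y)=u(L)-u(Y\setminus W)\ge\beta|L|-\beta|L|=0 .$$
So $u(W)\ge u(Y)>u(X)$, contrary to the definition of $P$. ∎

### 5.3 Existence for Two Agents

**Theorem 5.4.** Suppose that every category $C$ satisfies at least one of the following:

(i) $\mathcal M|C$ is base-orderable.

(ii) $\mathcal M|C$ is representable over a field of characteristic zero, and the utilities of agent 1 on $C$ are all non-negative or all non-positive.

Then the two agents have a PO and EF[1,1] allocation. In a same-sign instance, it is EF1.

*Proof.* In case (a) of Lemma 5.1 we are done, so let $A$ and $d$ be as in case (b). Since $d>0$, some category $C$ has $u_1(A_1\cap C)<u_1(A_2\cap C)$.

We find sets $T\subseteq A_1\cap C$ and $G\subseteq A_2\cap C$ of size at most one, and a feasible reallocation of $C$ that increases the utility of agent 1 by some $\Delta$ with
$$0<\Delta\le u_1(G)-u_1(T).$$

- In case (i), apply Lemma 5.2 to $X=A_1\cap C$, $Y=A_2\cap C$ and $u=u_1$.
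- In case (ii) with $u_1\ge0$ on $C$, apply Lemma 5.3 to the same $X$, $Y$ and $u$. Take $T=\emptyset$, and let $G$ consist of her best item in $Y$.
- In case (ii) with $u_1\le0$ on $C$, apply Lemma 5.3 to $X=A_2\cap C$, $Y=A_1\cap C$ and $u=-u_1$, and give $X'$ to agent 2. Take $G=\emptyset$, and let $T$ consist of the worst item in $Y$ for agent 1.

The other categories are unchanged, so the new allocation is feasible. By Lemma 5.1(b), $\Delta\ge d$. Hence $u_1(G)-u_1(T)\ge d$, which is the same as $u_1(A_1\setminus T)\ge u_1(A_2\setminus G)$. Agent 2 is not envious, so $A$ is EF[1,1]. ∎

## 6 Conclusion and Future Work

For two agents, the existence theorem of [18] holds for all base-orderable matroids. Its polynomial running time cannot be retained in the oracle model, even for strongly base-orderable matroids, and even if the envy may be as large as $o(m/\log m)$ goods.

### 6.1 Explicitly Given Matroids

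The lower bound uses a paving matroid on the terminals. It says nothing about graphic or transversal matroids given by a graph. For these, a PO and EF1 allocation of goods exists by Theorem 5.4, but we do not know whether it can be found in polynomial time.

We also do not know whether the dependence on $k$ in Theorem 4.5 is optimal when $k$ grows with $m$.

### 6.2 More General Constraints

Lemma 5.1 holds for every matroid, so the existence theorem extends to any class that admits a small improvement as in Section 5.2. Two cases are not covered by our arguments. The first is goods under matroids that are neither base-orderable nor representable in characteristic zero. The second is categories that mix goods and chores under a graphic matroid.

## References

[1] H. Akrami, S. Liu, R. Raj, L. A. Végh. Matroids are equitable. SODA 2026.

[2] K. Bérczi, S. Liu, V. Reis, J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

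[3] A. Biswas, S. Barman. Fair division under cardinality constraints. IJCAI 2018.

[4] R. A. Brualdi. Induced matroids. *Proc. Amer. Math. Soc.* 29, 1971.

[5] B. Cookson, S. Ebadian, N. Shah. Constrained fair and efficient allocations. AAAI 2025. arXiv:2411.00133.

[6] I. Doron-Arad, A. Kulik, H. Shachnai. You (almost) can't beat brute force for 3-matroid intersection. arXiv:2412.02217, 2024.

[7] A. Dror, M. Feldman, E. Segal-Halevi. On fair division under heterogeneous matroid constraints. *J. Artif. Intell. Res.* 76, 2023.

[8] J. Edmonds. Matroid intersection. *Ann. Discrete Math.* 4, 1979.

[9] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* 63, 1987.

[10] F. Hörsch, A. Imolay, R. Mizutani, T. Oki, T. Schwarcz. Problems on group-labeled matroid bases. ICALP 2024.

[11] A. Igarashi, F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260, 2025.

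[12] P. M. Jensen, B. Korte. Complexity of matroid property algorithms. *SIAM J. Comput.* 11, 1982.

[13] Y. Kawase, R. Mahara. Fair and efficient balanced allocation for indivisible goods. arXiv:2603.05956, 2026.

[14] S. Mackenzie, M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.

[15] T. Oki, T. Schwarcz. Generalizing the multiple exchange property for matroid bases. Preprint, 2025.

[16] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[17] B. Plaut, T. Roughgarden. Almost envy-freeness with general valuations. *SIAM J. Discrete Math.* 34, 2020.

[18] H. Shoshan, N. Hazon, E. Segal-Halevi. Efficient nearly-fair division with capacity constraints. AAMAS 2023. arXiv:2205.07779.

## Appendix A: Why Weighted Sums Do Not Work

Throughout this appendix, $M$ is a nonempty union of two disjoint bases, so every feasible bundle has $m/2$ items. Let $\Pi$ be the convex hull of the incidence vectors of the sets $A_1$, over all feasible allocations $A$. The *length* of an edge of $\Pi$ with endpoints $X,X'$ is $|X\setminus X'|$. Let $\lambda$ be the largest length of an edge.

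**Lemma A.1.** Let $X,X'$ be the endpoints of an edge of length $g$. There are non-negative utilities for which the $w$-maximal allocations are exactly those with $A_1\in\{X,X'\}$, and neither is EF$(g-1)$.

*Proof.* Let $\delta$ be a linear function that is maximized over $\Pi$ exactly on this edge. All feasible bundles have the same size, so after shifting and scaling we may assume $\delta\ge0$ and $\delta(M)<1$.

Let $R=X\setminus X'$. Let $u_2$ be the indicator of $R$, and let $u_1=u_2+\delta$. Then
$$w_1u_1(A_1)+w_2u_2(A_2)=w_2g+(w_1-w_2)\,|A_1\cap R|+w_1\delta(A_1).$$
The last term is maximized exactly by $X$ and $X'$. The middle term is maximized by at least one of them, and by both when $w_1=w_2$. This proves the first claim.

In both allocations, one agent has utility less than $1$ and the other holds all $g$ items of $R$. Removing $g-1$ items leaves one of these. ∎

The next lemma adapts the argument of [18, Lemmas 4.4 and 4.5] from single exchanges to edges of $\Pi$; see also [11].

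**Lemma A.2.** For any utilities, there is a $w$-maximal allocation in which each agent stops envying after at most $\lambda$ items are removed from each bundle.

*Proof.* For $t\in(0,1)$, the maximizers for the weights $(t,1-t)$ are the vertices of a face of $\Pi$. This face changes at finitely many values of $t$. At each such value it contains the faces for slightly smaller and slightly larger $t$. The graph of a face is connected, so any two $w$-maximal allocations are joined by a path of edges through $w$-maximal allocations.

For $t$ near $1$, the maximizers maximize $u_1$, so by mirroring agent 1 is not envious. For $t$ near $0$, the same holds for agent 2. In a PO allocation at most one agent is envious, since otherwise the mirror would dominate it.

So either some $w$-maximal allocation has no envious agent, or there are adjacent $w$-maximal allocations $A,A'$ such that agent 1 is not envious in $A$ and agent 2 is not envious in $A'$. In the latter case write
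$$A=(B_1\cup U,\ B_2\cup V),\qquad A'=(B_1\cup V,\ B_2\cup U),$$
where $B_i=A_i\cap A_i'$ and $|U|=|V|\le\lambda$.

The mirror of $A'$ is $(B_2\cup U,\ B_1\cup V)$, and it does not dominate $A$. Hence $u_1(B_1)\ge u_1(B_2)$ or $u_2(B_2)\ge u_2(B_1)$. In the first case $A'$ is the required allocation, and in the second case $A$ is. ∎

Together, the two lemmas give an exact answer.

**Theorem A.3.** A $w$-maximal EF$k$ allocation exists for all non-negative additive utilities if and only if $k\ge\lambda$.

By [9], $\lambda=1$ exactly when the feasible first bundles are themselves the bases of a matroid. This is the case for capacity constraints. For graphic matroids, $\lambda$ can be linear in $m$.

**Proposition A.4.** For every $g\ge2$, there is an instance with $m=4g$ goods and a graphic matroid in which no $w$-maximal allocation is EF$(m/4-1)$.

*Proof.* Take the wheel with rim vertices $1,\dots,2g$. A feasible allocation is a partition of its edges into two spanning trees.

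Consider the face of $\Pi$ on which agent 1 holds the spokes to the odd vertices, and agent 2 holds the spokes to the even vertices. In the tree of agent 1, each even vertex is incident to exactly one rim edge. In the tree of agent 2, the same holds for each odd vertex. So the owners alternate around the rim, and both alternations are feasible.

This face is therefore an edge of length $g$, and Lemma A.1 applies. ∎

In this instance, no single exchange leads from one $w$-maximal allocation to another. Yet when agent 1 holds all of $R$, the symmetric exchange property of bases gives a feasible exchange that benefits agent 2. So the exchange lemma [18, Lemma 4.12] does not extend to graphic matroids, although a PO and EF1 allocation exists by Theorem 5.4.

## Appendix B: A Complete Proof for Lemma 4.1

Let $\mathcal Z$ be the set system on the terminals whose independent sets are the non-forbidden sets of size at most $\ell$. The system $\mathcal S_{\mathcal H}$ is the direct sum of $\mathcal Z$ and a free matroid. By Fact 3.4, it suffices to show that $\mathcal Z$ is a strongly base-orderable matroid.

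A forbidden set contains exactly one terminal from each pair of mates, and exactly $\ell/2$ red terminals. Consequently:

$(\ast)$ *No two forbidden sets differ by a single exchange.*

Indeed, such an exchange would replace a terminal by its mate, and change the number of red terminals.

**$\mathcal Z$ is a matroid.** Subsets of independent sets are independent. Let $I,J$ be independent with $|I|<|J|$. If $|I|<\ell-1$, any element of $J\setminus I$ can be added to $I$. If $|I|=\ell-1$, then either $I\subset J$, or $J\setminus I$ has at least two elements. In the latter case, by $(\ast)$, at most one of them makes $I$ forbidden.

**$\mathcal Z$ is strongly base-orderable.** Let $S,S'$ be distinct bases. Call $S\setminus S'$ and $S'\setminus S$ the two *sides*, and let $U$ be their union.

Given a perfect matching between the sides, a *hybrid* is a set consisting of $S\cap S'$ and one element from each matched pair. We need a matching with no forbidden hybrid.

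Call a forbidden set *relevant* if it contains $S\cap S'$ and is contained in $S\cup S'$. Every forbidden hybrid is relevant, so we may assume that a relevant set exists.

*Step 1: partitioning $U$ into couples.* Two mates that are both in $U$ form a couple. Every other element of $U$ is of one of two kinds:

- Its mate is in $S\cap S'$. Then it is in no relevant set.
- Its mate is outside $S\cup S'$. Then it is in every relevant set.

A relevant set contains exactly half of $U$, and exactly one element from each couple of mates. So the two kinds are equally numerous. Form couples from them arbitrarily, with one element of each kind.

Now every relevant set contains exactly one element from each couple. Moreover, if two relevant sets differ on a couple, then that couple consists of mates.

*Step 2: ordering the couples.* Call a couple *mixed* if it meets both sides. The sides have the same size, so they contain equally many unmixed couples.

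List the mixed couples first, each with its element of $S$ first. Then list the unmixed couples, alternating between the two sides and starting with the side of $S$. This gives a cyclic sequence $(a_1,b_1),\dots,(a_t,b_t)$ in which $b_j$ and $a_{j+1}$ are always on opposite sides. Match $b_j$ with $a_{j+1}$, where indices are taken modulo $t$.

A forbidden hybrid contains exactly one of any two consecutive elements in the cycle $a_1,b_1,a_2,b_2,\dots$. So it is one of the two sets
$$W=(S\cap S')\cup\{a_1,\dots,a_t\},\qquad \overline W=(S\cap S')\cup\{b_1,\dots,b_t\}.$$
If all the couples are mixed, these sets are $S$ and $S'$. They are not forbidden, and we are done.

*Step 3: reversing two couples.* Otherwise there are two unmixed couples, $(a_i,b_i)$ and $(a_j,b_j)$. Reversing the order inside either of them preserves the property in Step 2. We thus get four matchings, indexed by $(\mu,\nu)\in\{0,1\}^2$ according to which of the two couples are reversed. Let $W^{\mu\nu}$ and $\overline W^{\mu\nu}$ be the corresponding sets.

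Suppose that each of the four matchings has a forbidden hybrid. Changing one index changes each of the two sets by a single exchange. By $(\ast)$, one of the following holds:

- $W^{00},W^{11},\overline W^{01},\overline W^{10}$ are all forbidden.
- $\overline W^{00},\overline W^{11},W^{01},W^{10}$ are all forbidden.

Let $\rho_i$ be the number of red elements in $\{a_i\}$ minus the number in $\{b_i\}$, and define $\rho_j$ likewise. All forbidden sets have the same number of red terminals. In either case, comparing the first two sets gives $\rho_i+\rho_j=0$, and comparing the last two gives $\rho_i-\rho_j=0$. So $\rho_i=0$.

But the first two sets are relevant and differ on the couple $(a_i,b_i)$. This couple therefore consists of mates, and $\rho_i=\pm1$, a contradiction.

Hence one of the four matchings has no forbidden hybrid. Extended by the identity on $S\cap S'$, it is the bijection required in Definition 3.3. ∎
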